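\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}

\renewcommand{\phi}{\varphi}
\newcommand{\GF}{\mathsf{GF}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Can}{\mathsf{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}

\title{Higher-Order Responsibility, One Quantifier at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents act one after another, a bad outcome can occur for which none of them is counterfactually responsible. Higher-order responsibility assigns blame for this gap itself. Jiang and Naumov proved that, for each fixed $d$, it is $\Pi_{2d+1}$-complete to decide whether the first $d$ orders close the gap in a sequential mechanism given by a Boolean formula. This paper gives a simpler proof of their theorem. We keep their reduction, but replace its game-theoretic analysis with a single equivalence: at an agent who holds a veto, one order of responsibility can be traded for one existential quantifier.
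\end{abstract}

\section{Introduction}

Many tasks are now passed along a chain of people and machines, each of whom makes one part of the decision. The designer of such a chain might want to verify that every failure can be attributed to somebody. \citet{jn26} determined the complexity of this verification problem. Our aim is to give a short explanation of their answer.

\subsubsection*{Counterfactual Responsibility}

The principle of alternative possibilities, named and criticised by \citet{f69}, ties responsibility to the ability to do otherwise. In the reading used here, an agent is \emph{counterfactually responsible} for a failure if the failure occurred and, on her turn, she had an action that would have ruled it out regardless of all later actions.

Consider a warehouse with two docks, numbered 0 and 1. First, a robotic loader brings a parcel to dock $y$. Then a driver, who sees the parcel, parks at dock $z$. The parcel is shipped if the formula $y\leftrightarrow z$ holds. Such a formula, describing the acceptable outcomes, is called a \emph{deontic constraint}. Whenever this constraint is violated, the driver is responsible: she could have parked at the right dock. The loader is never responsible, because neither of its actions ensures shipment.

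\subsubsection*{Responsibility Gap}

Now give the loader one more choice: it can release the parcel ($q=1$) or withhold it ($q=0$). The constraint becomes $q\wedge(y\leftrightarrow z)$. If the parcel is withheld, then the driver is powerless. The loader still has no way to ensure shipment. Thus, nobody is responsible. The outcomes with $q=0$ form the \emph{responsibility gap}.

\subsubsection*{Second-Order Responsibility}

Although the loader cannot prevent the failure, it can prevent the gap, simply by releasing the parcel. If it does not, then it is counterfactually responsible for the gap, or \emph{second-order responsible} for the failure. In larger examples, some failures escape both orders, and responsibility for those failures is of the third order, and so on. A mechanism is \emph{$d$-gap-free} if the first $d$ orders cover every failure.

\subsubsection*{Veto}

We call variable $q$ a \emph{veto}, because setting it to 0 is enough to violate the constraint. To see why vetoes matter, take the constraint $q\wedge\phi(y,z)$ with an arbitrary formula $\phi$. Once the veto is used, the driver cannot be blamed. Hence, the gap is empty exactly when the loader can ensure shipment, that is, when $\exists y\forall z\,\phi$ is true. Our proof rests on the fact that the same reasoning works at every order, and that passing to the next order preserves the vetoes of all earlier agents.

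\subsubsection*{First Result}

Let formula $\A^k$ say that the outcome is \emph{accounted for} by order $k$: either the constraint holds, or somebody bears responsibility of order at most $k$. If an agent is able to ensure $\A^k$, then $\A^{k+1}$ holds whatever she and her successors actually do. In Theorem~\ref{first theorem}, we apply this remark once per agent to recover a result of \citet[Theorem~2]{jn26}: \textbf{an $n$-agent mechanism with a satisfiable constraint is $n$-gap-free}.

\subsubsection*{Second Result}

For an agent who holds a veto in $\A^k$, the converse of the remark is also true (Lemma~\ref{veto lemma}). For instance, suppose that five agents choose $\bv_1,\dots,\bv_5$, and that agents 2 and 4 hold vetoes in the constraint $\A^0$. Two applications of the lemma give
\begin{align*}
\forall\bv_1\exists\bv_2\forall\bv_3\exists\bv_4\forall\bv_5\,\A^0
&\;\equiv\;\forall\bv_1\exists\bv_2\forall\bv_3\forall\bv_4\forall\bv_5\,\A^1\\
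&\;\equiv\;\forall\bv_1\forall\bv_2\forall\bv_3\forall\bv_4\forall\bv_5\,\A^2.
\end{align*}
The first formula has five alternating blocks of quantifiers, and the last one says that the mechanism is 2-gap-free. The same calculation gives the lower bound in Theorem~\ref{second theorem}, which is the main result of \citet[Theorem~3]{jn26}: \textbf{for each fixed $d$, deciding whether a sequential mechanism with a Boolean constraint is $d$-gap-free is $\Pi_{2d+1}$-complete}.

\subsubsection*{Higher-Order Gaps in the Literature}

The hierarchy of gaps was introduced, for extensive form games, by \citet{s24}. Our recurrence~\eqref{recurrence} is the complement of her recursive definition. The Boolean setting and both theorems are due to \citet{jn26}. A companion article treats the case $d=1$, using one extra variable in the role of our $q$ \citep{jn25}.

From \citet{jn26} we take the reduction, including its extra variables, and the routine quantifier count for the upper bound. Our Lemma~\ref{easy lemma} also appears as a step inside their inductions. What is new is the proof that the reduction is correct, which is the bulk of their argument. They introduce a game between two players, Devil and Moralist, and treat the two directions separately in six lemmas (their Lemmas~3--8). One direction is a backward induction over winning positions. The other fixes a winning strategy of Devil, uses it to define a ``degree of immorality'' of outcomes, bounds the change of this degree under a deviation, and runs a second induction on the degree. Lemma~\ref{veto lemma} makes the game, the strategies, and the degree unnecessary. Being an equivalence, it also yields both directions at once. The only outside result that we rely on is the standard completeness theorem for quantified Boolean formulae.

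\section{Formal Setting}

We work with quantified Boolean formulae, in which a variable may have both free and bound occurrences. We write $\psi\models\chi$ if every valuation that satisfies $\psi$ satisfies $\chi$, and $\psi\equiv\chi$ if this holds in both directions. Both relations are preserved when the same quantifier is put in front of the two sides. The three definitions below are equivalent to those of \citet{jn26}.

\begin{definition}
A mechanism $(n,\bv,\gamma)$ consists of a number $n\ge 0$ of agents, pairwise disjoint finite lists $\bv_1,\dots,\bv_n$ of propositional variables, and a quantifier-free formula $\gamma$ in these variables, called the deontic constraint. An action profile is a valuation of these variables.
\end{definition}

Agents $1,\dots,n$ act in this order, with agent $i$ setting the variables in $\bv_i$. A quantifier over a list binds all its variables. We abbreviate the prefix $\forall\bv_i\dots\forall\bv_n$ by $\forall\bv_{\ge i}$ and the prefix $\forall\bv_{i+1}\dots\forall\bv_n$ by $\forall\bv_{>i}$. The latter is empty if $i=n$.

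For each agent $i$, define the following formulae by recursion on $k\ge 0$:
\begin{equation}\label{definitions}
\A^k=\gamma\vee\bigvee_{\ell=1}^{k}\bigvee_{j=1}^{n}\R^\ell_j,
\qquad
\Can^k_i=\exists\bv_i\forall\bv_{>i}\,\A^k,
\qquad
\R^{k+1}_i=\neg\A^k\wedge\Can^k_i.
\end{equation}
In particular, $\A^0=\gamma$. Formula $\Can^k_i$ says that agent $i$ \emph{can} ensure $\A^k$, given the actions of her predecessors. Up to De Morgan's laws, formula $\R^{k+1}_i$ is the one in equation~(7) of \citet{jn26}.

\begin{definition}
For $d\ge 1$, agent $i$ is $d$-order responsible under those action profiles that satisfy $\R^d_i$.
\end{definition}

\begin{definition}
The set $\GF^d$ of $d$-gap-free mechanisms consists of the mechanisms in which every profile that violates $\gamma$ makes some agent $\ell$-order responsible for some $\ell$ with $1\le\ell\le d$.
\end{definition}

In terms of the formulae~\eqref{definitions}, the last definition reads
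\begin{equation}\label{gap-free}
(n,\bv,\gamma)\in\GF^d\quad\text{iff}\quad\forall\bv_{\ge1}\,\A^d\text{ is true}.
\end{equation}
Also, $\A^{k+1}\equiv\A^k\vee\bigvee_i(\neg\A^k\wedge\Can^k_i)$ by~\eqref{definitions}. The conjuncts $\neg\A^k$ are redundant here, so
\begin{equation}\label{recurrence}
\A^{k+1}\equiv\A^k\vee\Can^k_1\vee\dots\vee\Can^k_n.
\end{equation}

\section{First Result}

We begin with the half of our equivalence that needs no veto. It already implies Theorem~\ref{first theorem}.

\begin{lemma}\label{easy lemma}
$\exists\bv_m\forall\bv_{>m}\,\A^k\models\forall\bv_{\ge m}\,\A^{k+1}$ for each agent $m$ and each $k\ge0$.
\end{lemma}
\begin{proof}
The left side is $\Can^k_m$. It entails $\A^{k+1}$ by~\eqref{recurrence}, and no variable from $\bv_m,\dots,\bv_n$ is free in it.
\end{proof}

\begin{theorem}\label{first theorem}
Every mechanism with $n$ agents and a satisfiable constraint is $n$-gap-free.
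\end{theorem}
\begin{proof}
By the assumption, $\exists\bv_1\dots\exists\bv_n\,\A^0$ is true. Apply Lemma~\ref{easy lemma} with $m=n-k$ for $k=0,\dots,n-1$. Each application makes the last existential block universal and raises the superscript of $\A$ by one. Hence, $\forall\bv_{\ge1}\,\A^n$ is true, which suffices by~\eqref{gap-free}.
\end{proof}

\section{Second Result}

We now turn to the complexity of $\GF^d$. Throughout this section, integer $d\ge0$ is fixed, while the mechanism, including its number of agents, is the input. We use the following theorem \citep{s76,w76}. For each fixed $r\ge1$, the set of true closed formulae $\forall\bx_1\exists\bx_2\forall\bx_3\dots\phi$, with $r$ alternating blocks of quantifiers and quantifier-free $\phi$, is complete for the class $\Pi_r$ of the polynomial hierarchy under polynomial-time many-one reductions.

\begin{lemma}\label{upper bound}
$\GF^d\in\Pi_{2d+1}$.
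\end{lemma}
\begin{proof}
For $k=0,\dots,d$, we convert $\A^k$ to a prenex form with $2k$ alternating, possibly empty, blocks, the first of which is existential. Formula $\A^0$ has no quantifiers. Given such a form for $\A^k$, each disjunct in~\eqref{recurrence} has such a form with $2k+2$ blocks. We obtain the form for $\A^{k+1}$ by giving the bound variables of each disjunct fresh names and merging the corresponding blocks. Each of the $d$ steps uses $n+1$ copies of the previous formula, so the conversion takes polynomial time. Prefixing $\forall\bv_{\ge1}$ gives a closed formula with $2d+1$ blocks, the first of which is universal. By~\eqref{gap-free}, it is true iff the mechanism is in $\GF^d$.
\end{proof}

The lower bound comes from following vetoes through recurrence~\eqref{recurrence}.

\begin{definition}
A variable $q$ is a veto in a formula $\psi$ if $\psi\models q$.
\end{definition}

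\begin{lemma}\label{veto lemma}
If a variable $q\in\bv_m$ is a veto in $\A^k$, then
\begin{enumerate}
\item each veto $p\in\bv_j$ in $\A^k$ with $j<m$ is also a veto in $\A^{k+1}$,
\item $\exists\bv_m\forall\bv_{>m}\,\A^k\equiv\forall\bv_{\ge m}\,\A^{k+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $u\in\bv_h$ is any veto in $\A^k$, then $\Can^k_i\models\exists\bv_i\forall\bv_{>i}\,u$. On the right side, variable $u$ is universally quantified when $i<h$ and free when $i>h$. Thus,
\begin{equation}\label{before and after}
\Can^k_i\text{ is unsatisfiable for }i<h,
\qquad\text{and}\qquad
\Can^k_i\models u\text{ for }i>h.
\end{equation}

\emph{Item 1.} Consider the disjuncts in~\eqref{recurrence}. Those of the form $\Can^k_i$ with $i<m$ are unsatisfiable, by~\eqref{before and after} for $q$. Those with $i\ge m>j$ entail $p$, by~\eqref{before and after} for $p$. The remaining one, $\A^k$, entails $p$ by the assumption. Hence, $\A^{k+1}\models p$.

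\emph{Item 2.} Lemma~\ref{easy lemma} gives one direction. For the other, take a profile that satisfies $\forall\bv_{\ge m}\,\A^{k+1}$ and set $q$ to 0 in it. Because $q\in\bv_m$, the new profile satisfies $\A^{k+1}$, and so it satisfies a disjunct in~\eqref{recurrence}. This disjunct is not $\A^k$, since $q$ is a veto. It is not $\Can^k_i$ with $i\ne m$, by~\eqref{before and after} for $q$. Therefore, it is $\Can^k_m=\exists\bv_m\forall\bv_{>m}\,\A^k$. Variable $q$ is not free in this formula, so the original profile satisfies it too.
\end{proof}

\begin{lemma}\label{lower bound}
Membership in $\GF^d$ is $\Pi_{2d+1}$-hard, even for mechanisms with $2d+1$ agents.
\end{lemma}
\begin{proof}
Let $\Phi=Q_1\bx_1\dots Q_{2d+1}\bx_{2d+1}\,\phi$ be a closed formula, where the lists $\bx_i$ are disjoint, $\phi$ is quantifier-free, and $Q_i$ is $\forall$ for odd $i$ and $\exists$ for even $i$. Following \citet[Definition~4]{jn26}, form in polynomial time a mechanism with $2d+1$ agents as follows. List $\bv_i$ is $\bx_i$, extended by a fresh variable $q_i$ if $i$ is even, and
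\[
\gamma=\phi\wedge q_2\wedge q_4\wedge\dots\wedge q_{2d}.
\]

For each $k<d$, the variables $q_2,q_4,\dots,q_{2(d-k)}$ are vetoes in $\A^k$. Indeed, this holds for $\A^0=\gamma$, and the induction step is item~1 of Lemma~\ref{veto lemma} with $q=q_{2(d-k)}$. For $0\le k\le d$, consider the closed formula
\[
\Phi_k=Q_1\bv_1\dots Q_m\bv_m\,\forall\bv_{>m}\,\A^k,\qquad\text{where }m=2(d-k).
\]
If $k<d$, then $Q_m$ is $\exists$ and $q_m$ is a veto in $\A^k$. So, by item~2 of Lemma~\ref{veto lemma}, the subformula $\exists\bv_m\forall\bv_{>m}\,\A^k$ of $\Phi_k$ can be replaced with $\forall\bv_{\ge m}\,\A^{k+1}$. Since $Q_{m-1}$ is $\forall$, the result is $\Phi_{k+1}$. Thus,
\[
\Phi_0\equiv\Phi_1\equiv\dots\equiv\Phi_d.
\]
In $\Phi_0$, each $q_i$ is existentially quantified and occurs only as a conjunct of $\gamma$. Hence, it can be set to 1, which shows that $\Phi_0\equiv\Phi$. At the other end, $\Phi_d$ is $\forall\bv_{\ge1}\,\A^d$. Therefore, by~\eqref{gap-free}, formula $\Phi$ is true iff the mechanism is in $\GF^d$.
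\end{proof}

\begin{theorem}\label{second theorem}
For each fixed $d\ge0$, deciding whether a mechanism is $d$-gap-free is $\Pi_{2d+1}$-complete.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{upper bound} with Lemma~\ref{lower bound}.
\end{proof}

\section{Conclusion}

We have reproved the theorem of Jiang and Naumov that $d$-gap-freeness of sequential Boolean mechanisms is $\Pi_{2d+1}$-complete for each fixed $d$. The proof also ties together their two results. An existential quantifier followed only by universal ones can always be made universal at the price of one more order of responsibility, which is why $n$ orders suffice for $n$ agents and a satisfiable constraint. When the agent holds a veto, this step can be reversed, which is why $d$ orders can express $2d+1$ alternating blocks of quantifiers.

\end{document}
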